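\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bE{\mathbb{E}}\def\bP{\mathbb{P}}\def\bQ{\mathbb{Q}}\def\bR{\mathbb{R}}
\def\cF{\mathcal{F}}\def\cH{\mathcal{H}}\def\cK{\mathcal{K}}
\def\cN{\mathcal{N}}\def\cT{\mathcal{T}}\def\sF{\mathscr{F}}\def\bS{\mathbf{S}}
\newcommand{\wh}{\widehat}\newcommand{\wt}{\widetilde}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sgn}{sgn}\DeclareMathOperator{\diver}{div}

\title{Minimax estimation for the discretely sampled stochastic heat equation under dependent perturbations}
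\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\noindent\begin{tabular}{l p{370pt}}
\hline\\[-.5em]
\textsc{Abstract:} & The one dimensional stochastic heat equation is sampled on a uniform grid of $n$ steps of size $h$, either in time at one interior point (roughness $H=1/4$) or on an interior space interval at one time ($H=1/2$). One of the drift and the volatility is known, and the other is determined by the scale of the increments. We add to the solution a perturbation that may depend on it in any way, and that is $\beta$-H\"older with constant $L$, where $H<\beta<H+1/2$. We prove that the minimax error in probability for the scale is asymptotic to
\[
Lh^{\beta-H}\big/\sqrt{2(1+2H-2\beta)\log n}.
\]
An estimator built from order statistics attains this bound, with the constant, without knowing $\beta$ or $L$. Every power variation of fixed order $p\ge2$ loses a factor $\sqrt{\log n}$. The lower bound comes from a general formula for the minimax rate for the scale of a Gaussian vector perturbed within a symmetric convex set. We also show that an unknown adapted heat source, bounded in $L^q$ with $1\le q<2$, slows the optimal rate for time sampling to $n^{-3/4+1/(2q)}/\sqrt{\log n}$, while space sampling keeps the rate $n^{-1/2}$.\\[.4em]
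\textsc{Keywords:} & stochastic heat equation, discrete sampling, power variation, minimax lower bound, exact constant, robust estimation, feedback.\\
\textsc{MSC2020:} & 60H15, 62C20, 62F35, 62M09\\[.5em]
\hline
\end{tabular}}

\section{Introduction}

Let $G$ be the real line, or the interval $[0,\pi]$ with zero boundary conditions, and let $u$ solve
\begin{equation}\label{eq:SPDE}
\mathrm{d} u(t,x)=\theta u_{xx}(t,x)\dif t+\sigma\dif W(t,x),\qquad u(0,x)=0,\qquad x\in G,
\end{equation}
where $W$ is a space-time white noise, $\theta>0$ is the drift and $\sigma>0$ is the volatility.

Cialenco and Huang \cite{CH} showed that either parameter, the other being known, can be estimated at rate $n^{-1/2}$ from $n$ values of $u$ on a single segment. They use the quartic variation for time sampling and the quadratic variation for space sampling. Their method rests on a stability principle \cite[Proposition~2.1]{CH}: the limit theorems for these variations survive the addition of a process $Y$ with $C^1$ paths in the first case, and with $C^2$ paths in the second. Nothing is assumed about the joint law of $Y$ and the rough process, which makes the principle easy to apply. In this note we ask how rough such a $Y$ may be, and what the best estimator achieves once $Y$ is too rough for the rate $n^{-1/2}$.

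Variation based estimators for parabolic equations are also studied in \cite{PT,BT,Chong}. Sufficient conditions for the stability of power variations appear in \cite{CNW} and, with applications to semilinear equations, in \cite{CKP}; see \cite{COT} for a recent use of such a splitting. These are guarantees for particular estimators. The lower bounds of \cite{HT} hold for all estimators, but concern a correctly specified linear equation. In regression, the effect of an unknown deterministic H\"older mean on variance estimation was found in \cite{WBCL}. Perturbations that depend on the data are treated in the work on Wasserstein contamination of independent samples. There, \cite{LL} obtains rates for problems that include covariance estimation, and \cite{CD} obtains exact risks for location and regression, where the classical estimators turn out to be optimal. We know of no earlier lower bound for the problems considered below, and in these problems the classical estimators are not optimal.

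Write $H=1/4$ for time sampling and $H=1/2$ for space sampling. We sample in the interior of $G$, assume that one of $\theta,\sigma$ is known, and measure errors in probability. The results are the following.
\begin{itemize}
\item Let $X$ be a nondegenerate centered Gaussian vector and $K$ a closed symmetric convex set. The minimax rate for estimating $s$ from $sX+Y$, with $Y\in K$ arbitrary, is the number $\eta$ at which the mean square Cameron--Martin distance from $\eta X$ to $K$ equals one, provided this number tends to zero (Theorem~\ref{th:general} and Remark~\ref{rem:rate}).
\item For \eqref{eq:SPDE} with a $\beta$-H\"older perturbation, the threshold for the rate $n^{-1/2}$ is $\beta=H+1/2$. For $H<\beta<H+1/2$ the minimax rate is $n^{H-\beta}/\sqrt{\log n}$. We find the exact constant, and one estimator attains it over all these H\"older balls (Theorem~\ref{th:holder}).
\item In that range, the worst-case error of any power variation of fixed order $p\ge 2$ is of order $n^{H-\beta}$ (Proposition~\ref{prop:power}).
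\item For time sampling, the same loss can come from a causal term in the equation. With an adapted heat source bounded in $L^q$, $1\le q<2$, the minimax rate is $n^{-3/4+1/(2q)}/\sqrt{\log n}$. The rate $n^{-1/2}$ persists if the source is independent of the noise, or if one samples in space (Theorem~\ref{th:source}).
\end{itemize}

The logarithm has a simple origin. A change of scale moves each increment in proportion to its size, whereas a H\"older perturbation has the same budget for every increment. The largest increments are therefore the most reliable ones, and one should use as few of them as the stochastic error permits. The least favorable perturbation is the Cameron--Martin projection of a small multiple of the sample onto the H\"older ball.

Section~\ref{sec:setup} contains the setup and the general theorem. H\"older perturbations are treated in Section~\ref{sec:holder} and heat sources in Section~\ref{sec:source}. The results of Section~\ref{sec:setup} are proved in Appendix~\ref{app}.

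\section{Setup and preliminary results}\label{sec:setup}

Let $p_t(x,y)$ be the heat kernel of $\partial_{xx}$ on $G$, and $P_t$ its semigroup, which is a contraction on each $L^q(G)$. Then
\[
u(t,x)=\sigma\int_0^t\!\!\int_Gp_{\theta(t-r)}(x,y)\,W(\mathrm{d} r,\mathrm{d} y).
\]
Fix $I=[a,b]$, and put $h=(b-a)/n$ and $a_i=a+ih$ for $i=0,\dots,n$. Following \cite{CH}, we consider two schemes.
\begin{enumerate}[(A)]
\item \textit{Time sampling.} Here $x$ is an interior point of $G$, $I\subset(0,\infty)$, and
\[U(r)=u(r,x),\qquad H=1/4,\qquad s=\sigma(\pi\theta)^{-1/4}.\]
\item \textit{Space sampling.} Here $t>0$, $I$ lies in the interior of $G$, and
\[U(r)=u(t,r),\qquad H=1/2,\qquad s=\sigma(2\theta)^{-1/2}.\]
\end{enumerate}
One of $\theta,\sigma$ is known, so the model is parametrized by the \emph{scale} $s$. We let $s$ range over $\bS=[\underline s,\bar s]$, where $0<\underline s<\bar s<\infty$. The data are $Z(a_0),\dots,Z(a_n)$, where
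\[Z=U+Y\]
and $Y$ is an unobserved perturbation.

Constants $c,C>0$ may change from line to line. They do not depend on $n$, on $s\in\bS$, or on the choice of perturbation within the class under discussion. We always take $n$ large. We write $\TV$ for the total variation distance between laws, $\preceq$ for the order on symmetric matrices, and $\Delta_iZ=Z(a_i)-Z(a_{i-1})$. The letter $N$ denotes a standard normal variable. For a positive definite matrix $\Sigma$, put $|y|_\Sigma=(y^\top\Sigma^{-1}y)^{1/2}$.

The power variation estimator of order $p$ is
\[
S_{n,p}(Z)=\Big(\frac1{n\,\bE|N|^p}\sum_{i=1}^n|h^{-H}\Delta_iZ|^p\Big)^{1/p}.
\]
The estimators of \cite{CH} are obtained by solving $s=S_{n,1/H}$ for the unknown parameter.

The law of $X=U/s$ depends only on $\theta$. Let $\Sigma_\theta$ be the covariance matrix of $(X(a_i))_{i=0}^n$, and let $\xi_i=h^{-H}\Delta_iX$.

\begin{lemma}\label{lem:cov}
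For both schemes and both domains, uniformly for $\theta$ in compact subsets of $(0,\infty)$:
\begin{enumerate}[(a)]
\item $\bE(X(r)-X(r'))^2=|r-r'|^{2H}+O(|r-r'|^2)$ on $I$, and $\bE\xi_i\xi_j=\rho(i-j)+O(h)$, where $2\rho(k)=|k+1|^{2H}+|k-1|^{2H}-2|k|^{2H}$. In particular, $\sum_j|\bE\xi_i\xi_j|\le C$.
\item $\Sigma_\theta$ is invertible, and $|y|_{\Sigma_\theta}^2\le Ch^{-2H}\sum_iy_i^2$ for all $y\in\bR^{n+1}$.
\item $\TV\big(\cN(0,\Sigma_\theta),\cN(0,\Sigma_{\theta'})\big)\le C|\theta-\theta'|$.
\end{enumerate}
\end{lemma}

We use two standard facts. The first is Gebelein's inequality \cite{Geb}: if $(N_1,N_2)$ is Gaussian with correlation $\rho$, then square integrable functions of $N_1$ and of $N_2$ have correlation at most $|\rho|$ in absolute value. Together with Lemma~\ref{lem:cov}(a), it gives
\begin{equation}\label{eq:var}
\Var\sum_{i=1}^n g_i(\xi_i)\le C\sum_{i=1}^n\Var g_i(\xi_i).
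\end{equation}
The second is the two-point bound. Suppose that two admissible models have scales $2\eta$ apart, and that the laws of their data are at total variation distance $\epsilon$. Then, in one of them, any given estimator errs by at least $\eta$ with probability at least $(1-\epsilon)/2$.

The next theorem does not involve the heat equation.

\begin{theorem}\label{th:general}
Let $X\sim\cN(0,\Sigma)$ in $\bR^d$, with $\Sigma$ known and invertible. Let $K\subset\bR^d$ be nonempty, closed and convex, with $K=-K$. Put
\[
D(\eta)=\Big(\bE\min_{y\in K}|\eta X-y|_\Sigma^2\Big)^{1/2},\qquad\eta\ge0 .
\]
\begin{enumerate}[(a)]
\item For every $\eta>0$ there is an estimator $T$ such that, for all $s>\eta$ and all $K$-valued random vectors $Y$, however they depend on $X$,
\[
\bP\big(|T(sX+Y)-s|>\eta\big)\le4\exp\big(-D(\eta)^2/(2s^2)\big).
\]
\item Let $0<\eta\le s/2$ and $0<\kappa\le1$, and let $\Pi$ be the nearest point projection onto $K$ in the norm $|\cdot|_\Sigma$. Then
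\[
\TV\big((s+\eta)X-\Pi(\eta X),\ (s-\eta)X+\Pi(\eta X)\big)\le\frac{D((1+\kappa)\eta)}{s\sqrt\kappa}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:rate}
The function $D$ is convex and nondecreasing, and $D(0)=0$. If $D(\eta_*)=1$ and $M\ge2$, it follows that $D(M\eta_*)\ge M$ and $D(2\eta_*/M)\le2/M$. Apply (a) with $\eta=M\eta_*$, and (b) with $\eta=\eta_*/M$ and $\kappa=1$. This shows that, along any sequence of such problems with $\eta_*\to0$, the minimax rate over $s\in\bS$ is $\eta_*$. For example, $K=\{0\}$ gives $\eta_*=d^{-1/2}$. The freedom to take $\kappa$ small will give the exact constant below.
\end{remark}

\section{Sampling under a H\"older perturbation}\label{sec:holder}

Let $\cH(\beta,L)$ be the class of all processes $Y$, defined on the same probability space as $u$, such that almost surely
\[|Y(r)-Y(r')|\le L|r-r'|^\beta,\qquad r,r'\in I.\]
Such a process changes each normalized increment $h^{-H}\Delta_iU$ by at most
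\[\varepsilon_n=Lh^{\beta-H}.\]

We first define the estimator. Let $\cK_n$ be the set of powers of two in $[1,n/2]$. For $k\in\cK_n$, let $Q_k$ be the $k$th largest of the numbers $h^{-H}|\Delta_iZ|$, define $z_k$ by $\bP(|N|>z_k)=k/n$, and put $\lambda_k=k^{-1/2}\log n$. Each ratio $Q_k/z_k$ estimates $s$. We combine them, in the spirit of Lepski's method \cite{Lep}, by setting
\begin{equation}\label{eq:est}
R_n(e)=\min_{k\in\cK_n}\Big(\frac e{z_k}+2\lambda_k\Big),\qquad
\wh s_n=\sup_{e\ge0}\Big[\min_{k\in\cK_n}\Big(\frac{Q_k+e}{z_k}+\lambda_k\Big)-R_n(e)\Big].
\end{equation}
This estimator involves neither $\beta$, nor $L$, nor the domain.

\begin{theorem}\label{th:holder}
Consider scheme (A) or (B), on either domain. Let $H<\beta<H+1/2$ and $L>0$, and put
\[
\gamma=1+2H-2\beta\in(0,1),\qquad\delta_n=\frac{Lh^{\beta-H}}{\sqrt{2\gamma\log n}} .
\]
Then, for every $\kappa\in(0,1)$,
\begin{align}
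\lim_{n\to\infty}\ \sup_{s\in\bS,\,Y\in\cH(\beta,L)}\bP\big(|\wh s_n-s|>(1+\kappa)\delta_n\big)&=0,\label{eq:upper}\\
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{s\in\bS,\,Y\in\cH(\beta,L)}\bP\big(|T_n-s|\ge(1-\kappa)\delta_n\big)&\ge\frac12,\label{eq:lower}
\end{align}
where the infimum is over all estimators based on $Z(a_0),\dots,Z(a_n)$.
\end{theorem}

The proof of \eqref{eq:lower} is local at any interior point $s$ of $\bS$. By the delta method, the corresponding local errors are $\sigma\delta_n/s$ for the volatility and $\theta\delta_n/(Hs)$ for the drift.

We need one proposition for each bound. Let
\[K_n=\{y\in\bR^{n+1}:\ |y_i-y_j|\le L|a_i-a_j|^\beta\ \text{ for all }i,j\}.\]
For $v\in\bR^{n+1}$ we use McShane's function \cite{McS}
\[
(Ev)(r)=\min_j\big(v_j+L|r-a_j|^\beta\big),\qquad r\in I .
\]
It is $\beta$-H\"older with constant $L$, and it interpolates $v$ when $v\in K_n$.

\begin{proposition}\label{prop:D}
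Under the assumptions of Theorem~\ref{th:holder}, let $D_n$ be the function of Theorem~\ref{th:general} for $\Sigma=\Sigma_\theta$ and $K=K_n$. Then $D_n(\delta_n)^2\le C/\log n$.
\end{proposition}

\begin{proof}
For any $v$, the vector $((Ev)(a_i))_i$ lies in $K_n$, and
\[v_i-(Ev)(a_i)=\max_j\big(v_i-v_j-L|a_i-a_j|^\beta\big)_+.\]
Hence Lemma~\ref{lem:cov}(b) gives
\[
D_n(\delta_n)^2\le Ch^{-2H}\sum_{i\ne j}\bE\big(\delta_n(X(a_i)-X(a_j))-L|a_i-a_j|^\beta\big)_+^2 .
\]
If $|i-j|=k$, then $\Var(X(a_i)-X(a_j))\le(kh)^{2H}(1+C_1kh)$ by Lemma~\ref{lem:cov}(a). We use the inequality $\bE(\tau N-\ell)_+^2\le\tau^2e^{-\ell^2/(2\tau^2)}$ for $\tau,\ell>0$, and the identities $\varepsilon_n^2/(2\delta_n^2)=\gamma\log n$ and $2(\beta-H)=1-\gamma$. They yield
\[
D_n(\delta_n)^2\le Cn\delta_n^2\sum_{k=1}^nk\exp\Big(-\frac{k^{1-\gamma}}{1+C_1kh}\,\gamma\log n\Big).
\]
Choose $k_0$, independent of $n$, such that $k^{1-\gamma}/(1+C_1(b-a))\ge1+k^{(1-\gamma)/2}$ for $k\ge k_0$. The terms with $k\ge k_0$ sum to at most $Cn^{-\gamma}$. Each of the other terms is also at most $Cn^{-\gamma}$, because $h\log n$ is bounded. Since $n\delta_n^2\le Cn^\gamma/\log n$, the claim follows.
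\end{proof}

\begin{proposition}\label{prop:order}
For every $s\in\bS$ and $Y\in\cH(\beta,L)$, with probability at least $1-C/\log n$,
\begin{equation}\label{eq:event}
|Q_k/z_k-s|\le\varepsilon_n/z_k+\lambda_k\qquad\text{for all }k\in\cK_n .
\end{equation}
\end{proposition}

\begin{proof}
Let $\xi_i'=\xi_i/(\bE\xi_i^2)^{1/2}$, and let $M_k$ be the $k$th largest of the $|\xi_i'|$. We claim that
\begin{equation}\label{eq:Mk}
\bP\big(|M_k/z_k-1|>\ell\big)\le C/(k\ell^2),\qquad\ell>0,\ k\in\cK_n .
\end{equation}
The count $J(z)=\#\{i:|\xi'_i|>z\}$ has mean $\mu(z)=n\bP(|N|>z)$, and its variance is at most $C\mu(z)$ by \eqref{eq:var}. The hazard rate of $|N|$ is at least $\sqrt{2/\pi}$, and $z_k\ge2/3$. Therefore
\[
\mu((1+\ell)z_k)\le ke^{-\ell/2},\qquad\text{and}\qquad\mu((1-\ell)z_k)\ge ke^{\ell/2}\ \text{ if }\ell<1 .
\]
If $M_k>(1+\ell)z_k$, then $J((1+\ell)z_k)\ge k$. If $M_k<(1-\ell)z_k$, then $\ell<1$ and $J((1-\ell)z_k)<k$. In either case let $\mu$ be the mean of the count. Chebyshev's inequality bounds the probability by
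\[
\frac{C\mu}{(\mu-k)^2}=\frac{C}{4k\sinh^2(\frac12\log(\mu/k))}\le\frac{4C}{k\ell^2},
\]
which proves \eqref{eq:Mk}.

Take $\ell=\lambda_k/(2\bar s)$ and sum over the $O(\log n)$ elements of $\cK_n$. With probability at least $1-C/\log n$ we get $s|M_k/z_k-1|\le\lambda_k/2$ for all $k$. Order statistics are monotone in the data and $\bE\xi_i^2=1+O(h)$, so $|Q_k-sM_k|\le\varepsilon_n+ChM_k$. Since $h=o(\min_k\lambda_k)$, this gives \eqref{eq:event}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:holder}]
\emph{Upper bound.} Suppose that \eqref{eq:event} holds. Taking $e=\varepsilon_n$ in \eqref{eq:est} gives $\wh s_n\ge s-R_n(\varepsilon_n)$. The function $R_n$ is concave and nonnegative on $[0,\infty)$, hence subadditive. So for every $e\ge0$,
\[
\min_k\Big(\frac{Q_k+e}{z_k}+\lambda_k\Big)\le s+R_n(\varepsilon_n+e)\le s+R_n(\varepsilon_n)+R_n(e).
\]
Thus $|\wh s_n-s|\le R_n(\varepsilon_n)$. Choose $k\in\cK_n$ of order $n^{1-\gamma}\log^4n$. Then $z_k\sim\sqrt{2\gamma\log n}$ and $\lambda_k=O(\varepsilon_n/\log n)=o(\delta_n)$. Hence $R_n(\varepsilon_n)\le(1+o(1))\delta_n$, and Proposition~\ref{prop:order} gives \eqref{eq:upper}.

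\emph{Lower bound.} Fix an interior point $s_0$ of $\bS$, and put $\eta=(1-\kappa)\delta_n$ and $s_\pm=s_0\pm\eta$. Let $\theta_0,\theta_\pm$ be the corresponding drifts, which coincide if $\theta$ is known. Let $\Pi$ be the projection onto $K_n$ in the norm $|\cdot|_{\Sigma_{\theta_0}}$. Under the parameter $s_\pm$, put
\[
\mathbf X=(U(a_i)/s_\pm)_{i=0}^n,\qquad Y_\pm=\mp E\big(\Pi(\eta\mathbf X)\big)\in\cH(\beta,L).
\]
The data are then $s_\pm\mathbf X\mp\Pi(\eta\mathbf X)$, with $\mathbf X\sim\cN(0,\Sigma_{\theta_\pm})$. By Lemma~\ref{lem:cov}(c), replacing $\Sigma_{\theta_\pm}$ with $\Sigma_{\theta_0}$ changes their law by $O(\eta)$ in total variation. Since $(1+\kappa)\eta\le\delta_n$, Theorem~\ref{th:general}(b) and Proposition~\ref{prop:D} show that the two laws are at distance $O(\eta)+O((\kappa\log n)^{-1/2})$, which tends to zero. The two-point bound gives \eqref{eq:lower}.
\end{proof}

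Next we compare $\wh s_n$ with power variations.

\begin{proposition}\label{prop:power}
Fix $p\ge2$, $H<\beta\le1$ and $L>0$. Uniformly over $s\in\bS$ and $Y\in\cH(\beta,L)$,
\[|S_{n,p}(Z)-s|\le\varepsilon_n+O_\bP(n^{-1/2}).\]
In particular, the rate $n^{-1/2}$ is attained when $\beta\ge H+1/2$. If $\beta<H+1/2$, then for each $s$ there are $Y_n\in\cH(\beta,L)$ with $\bP(S_{n,p}(U+Y_n)-s\ge c\varepsilon_n)\to1$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:cov}(a) and \eqref{eq:var} give $S_{n,p}(U)=s+O_\bP(n^{-1/2})$. The first claim follows from Minkowski's inequality and $\bE|N|^p\ge1$.

For the second, put $y_{2j-1}=\frac12Lh^\beta\sgn(\xi_{2j-1}-\xi_{2j})$ for $1\le j\le n/2$, and $y_i=0$ for all other $i$. Then $y\in K_n$, and we take $Y_n=Ey$. The function $g(v)=|v|^p$ is convex, and $g'(v)-g'(v')\ge c(v-v')^{p-1}$ for $v\ge v'$. Hence
\[
S_{n,p}(U+Y_n)^p\ge S_{n,p}(U)^p+c\,\varepsilon_n\cdot\frac1n\sum_{j\le n/2}|\xi_{2j-1}-\xi_{2j}|^{p-1}.
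\]
By Lemma~\ref{lem:cov}(a) and Gebelein's inequality, the last average converges in probability to a positive constant. Since $\sqrt n\,\varepsilon_n\to\infty$, the claim follows.
\end{proof}

The least favorable perturbations above change with $n$, whereas the perturbation in \cite[Proposition~2.1]{CH} is fixed. The threshold $H+1/2$ cannot be lowered for fixed perturbations either.

\begin{proposition}\label{prop:fixed}
Let $\theta$ be known. For every sequence of estimators $T_n$ there are $s\in\bS$ and one Gaussian process $Y$, with paths in $C^\beta(I)$ for all $\beta<H+1/2$, such that $\sqrt n\,(T_n-s)$ is not tight when $U+Y$ is sampled.
\end{proposition}

\begin{proof}
Let $X_k$ be the piecewise linear interpolation of $X$ on the grid with $2^k$ steps, and let $\eta_k=k2^{-k/2}$. For a sequence of signs $\omega$, put
\[
s_\omega=s_0+\sum_{k\ge k_0}\omega_k\eta_k,\qquad Y_\omega=-\sum_{k\ge k_0}\omega_k\eta_kX_k .
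\]
Here $s_0$ is interior to $\bS$, and $k_0$ is so large that every $s_\omega$ lies in $\bS$. By Kolmogorov's criterion, $X\in C^\alpha(I)$ for all $\alpha<H$. Also $\|X_k\|_{C^\beta}\le C2^{k(\beta-\alpha)}\|X\|_{C^\alpha}$ for $\alpha\le\beta<1$. So the series for $Y_\omega$ converges in $C^\beta$ for all $\beta<H+1/2$.

The observed process is
\[s_\omega X+Y_\omega=s_0X+\sum_{k\ge k_0}\omega_k\eta_k(X-X_k),\]
and its values on the grid with $2^k$ steps do not depend on $\omega_k$. Flipping $\omega_k$ moves $s_\omega$ by $2\eta_k$. Therefore $\bP(|T_{2^k}-s_\omega|\ge\eta_k)$, averaged over independent fair signs, is at least $1/2$. By the reverse Fatou lemma, its upper limit in $k$ is at least $1/2$ for some $\omega$. As $2^{k/2}\eta_k\to\infty$, tightness fails.
\end{proof}

\section{Sampling under an unknown heat source}\label{sec:source}

In scheme (A), the perturbation used for \eqref{eq:lower} looks into the future. We now allow only perturbations that are produced causally by the equation
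\begin{equation}\label{eq:forced}
\mathrm{d} v=(\theta v_{xx}+f)\dif t+\sigma\dif W,\qquad v(0,\cdot)=0 .
\end{equation}
Let $\cF(q,L)$ be the class of progressively measurable sources $f$ with $\|f(t,\cdot)\|_{L^q(G)}\le L$ for all $t$, on any stochastic basis for which $W$ is a white noise. For $q=1$, one may think of a thermostat of bounded total power with an unknown control law. The solution is
\[
v=u+Y_f,\qquad Y_f(t,\cdot)=\int_0^tP_{\theta(t-r)}f(r,\cdot)\dif r ,
\]
and $Z$ now denotes the restriction of $v$ to the sampled segment.

\begin{theorem}\label{th:source}
Let $G$ be either domain, $1\le q<2$ and $L>0$. Put $\varrho_n=n^{-3/4+1/(2q)}/\sqrt{\log n}$.
\begin{enumerate}[(a)]
\item In scheme (A) there are $c,C>0$ such that
\begin{align*}
\lim_{n\to\infty}\ \sup_{s\in\bS,\,f\in\cF(q,L)}\bP\big(|\wh s_n-s|>C\varrho_n\big)&=0,\\
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{s\in\bS,\,f\in\cF(q,L)}\bP\big(|T_n-s|\ge c\varrho_n\big)&\ge\frac12 .
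\end{align*}
\item In scheme (A), $S_{n,4}(Z)=s+O_\bP(n^{-1/2})$ uniformly over those $f\in\cF(q,L)$ that are independent of $W$.
\item In scheme (B), $S_{n,2}(Z)^2=S_{n,2}(U)^2+O_\bP(n^{-3/4})$ uniformly over all $f\in\cF(q,L)$. Thus the source affects neither the rate $n^{-1/2}$ nor the limit law of this estimator.
\end{enumerate}
\end{theorem}

The main step is to construct a source that changes the apparent scale of the whole record. We use F\"ollmer's drift \cite{Fol,Leh}. We switch it off shortly before each sampling time, where the heat kernel is singular.

Two tools are needed. First, the method of images gives, for $x,y\in G$ and bounded $t>0$,
\begin{equation}\label{eq:gauss}
|\partial_t^j\partial_x^kp_t(x,y)|\le C_{j,k}\,t^{-(1+2j+k)/2}e^{-c|x-y|^2/t}.
\end{equation}
Second, let $t_*$ be the last sampling time. Let $V$ be smooth on $[0,t_*]\times G$, vanish near $t=0$, and have spatial support in a compact subset of the interior of $G$. Then the vector $\mathbf V$ of its values at the sampling points satisfies
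\begin{equation}\label{eq:CM}
|\mathbf V|_{\Sigma_\theta}\le C\,\|V_t-\theta V_{xx}\|_{L^2([0,t_*]\times G)} .
\end{equation}
This is verified in the proof of Lemma~\ref{lem:cov}.

\begin{proposition}\label{prop:feedback}
Consider scheme (A), with $q,L,\varrho_n$ as in Theorem~\ref{th:source}, and fix $\theta,\sigma$. There are $c_0>0$ and sources $f_n\in\cF(q,L)$ such that the law of $(Z(a_i))_{i=0}^n$ is at total variation distance $o(1)$ from $\cN(0,(1+c_0\varrho_n)s^2\Sigma_\theta)$.
\end{proposition}

\begin{proof}
Put $a_{-1}=a-h>0$, $\tau_i=a_i-h/2$, and
\[
\cT=[0,b]\setminus\bigcup_{i=0}^n(\tau_i,a_i],\qquad k_i(t,y)=\mathbf 1_{\{t<a_i\}}\,p_{\theta(a_i-t)}(x,y),\qquad\mathbf k=(k_i)_{i=0}^n .
\]
Let $A$ and $A_1$ be the Gram matrices of the $k_i$ in $L^2([0,b]\times G)$ and in $L^2(\cT\times G)$. Then $\sigma^2A=s^2\Sigma_\theta$.

\smallskip\noindent\emph{Step 1: $cA\preceq A_1\preceq A$.}
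The second inequality is clear. For the first, let $\alpha\in\bR^{n+1}$, $\phi(t)=\alpha\cdot\mathbf k(t,\cdot)$ and $m_i=\|\phi(a_i)\|_2$, so that $m_n=0$. For $a_{i-1}\le t<a_i$ and $0\le i\le n$,
\[
\phi(a_{i-1})=P_{\theta(t-a_{i-1})}\phi(t),\qquad
\phi(t)=\alpha_ip_{\theta(a_i-t)}(x,\cdot)+P_{\theta(a_i-t)}\phi(a_i).
\]
The first identity gives $\|\phi(t)\|_2\ge m_{i-1}$. Integrating over $(a_{i-1},\tau_i]\subset\cT$, we get
\[\alpha^\top A_1\alpha\ge\frac h2\sum_{i=0}^nm_{i-1}^2.\]
The second identity, at $t=a_{i-1}$, gives $|\alpha_i|\,\|p_{\theta h}(x,\cdot)\|_2\le m_{i-1}+m_i$. For small $r$, $\|p_r(x,\cdot)\|_2^2=p_{2r}(x,x)$ lies between two positive multiples of $r^{-1/2}$. Using the second identity once more, we obtain
\[
\int_{a_{i-1}}^{a_i}\|\phi(t)\|_2^2\dif t\le C\alpha_i^2\sqrt h+2hm_i^2\le Ch(m_{i-1}^2+m_i^2).
\]
Summing over $i$ yields $\alpha^\top(A-A_1)\alpha\le C\alpha^\top A_1\alpha$, as required.

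\smallskip\noindent\emph{Step 2: for $0\le j\le n$ and $y\in G$,}
\begin{equation}\label{eq:kernel}
|\mathbf k(\tau_j,y)|_A^2\le C\big(\sqrt h+|y-x|\big)^{-3}.
\end{equation}
Let $\chi$ be smooth, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Let $\varphi$ be a smooth bump with $\varphi(0)=1$ and sufficiently small support. Put
\[
V(\tau_j+r,z)=\chi(r/h)\,p_{\theta r}(x,y)\,\varphi\big((z-x)/\sqrt r\big),\qquad r>0,
\]
and $V=0$ up to time $\tau_j$. Then $V(a_i,x)=k_i(\tau_j,y)$ for all $i$. By \eqref{eq:gauss},
\[|V_t-\theta V_{zz}|\le Cr^{-3/2}e^{-c|y-x|^2/r}\,\mathbf 1_{\{r\ge h/4,\ |z-x|\le C\sqrt r\}}.\]
So \eqref{eq:CM} bounds the left side of \eqref{eq:kernel} by $C\int_{h/4}^\infty r^{-5/2}e^{-c|y-x|^2/r}\dif r$. This integral is at most $C\min(h^{-3/2},|y-x|^{-3})$, which proves \eqref{eq:kernel}.

\smallskip\noindent\emph{Step 3: a source that gives the required law exactly.}
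Let $\wt W$ be a white noise under a measure $\bP_0$, with augmented natural filtration $(\sF_t)$. Put
\[
\zeta_t=\int_{\cT\cap[0,t]}\int_G\mathbf k\dif\wt W,\qquad\zeta=\zeta_b\sim\cN(0,A_1).
\]
For small $\eta>0$, let $\Lambda$ be the density of $\cN(0,A_1+\eta A)$ with respect to $\cN(0,A_1)$. Then
\[
\nabla\Lambda(z)=\Lambda(z)Mz,\qquad M=A_1^{-1}-(A_1+\eta A)^{-1}.
\]
By Step~1 we may assume $\eta A\preceq A_1/2$, so that $\Lambda(\zeta)$ and $\nabla\Lambda(\zeta)$ are square integrable. Define $\mathrm{d}\bQ=\Lambda(\zeta)\dif\bP_0$. By the Clark--Ocone formula and Bayes' rule, the density process $\Lambda_t=\bE_0[\Lambda(\zeta)\mid\sF_t]$ satisfies
\[
\mathrm{d}\Lambda_t=\bE_0[\nabla\Lambda(\zeta)\mid\sF_t]\cdot\mathrm{d}\zeta_t=\Lambda_t\,\bE_\bQ[M\zeta\mid\sF_t]\cdot\mathrm{d}\zeta_t .
\]
Put
\[
\Phi(t,y)=M\zeta\cdot\mathbf k(t,y),\qquad f(t,y)=\sigma\mathbf 1_\cT(t)\,\bE_\bQ[M\zeta\mid\sF_t]\cdot\mathbf k(t,y).
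\]
By Girsanov's theorem \cite[Theorem~10.14]{DZ}, $\mathrm{d} W=\mathrm{d}\wt W-\sigma^{-1}f\dif t$ defines an $(\sF_t)$-white noise under $\bQ$. Hence the solution $v$ of \eqref{eq:SPDE} driven by $\wt W$ solves \eqref{eq:forced} under $\bQ$.

The sample of $v$ is $\sigma(\zeta+\zeta')$, where $\zeta'$ is the integral of $\mathbf k$ against $\wt W$ over the times outside $\cT$. Under $\bP_0$, the vector $\zeta'$ is independent of $\zeta$ and has law $\cN(0,A-A_1)$. The same holds under $\bQ$, since the density depends only on $\zeta$. Thus the sample has $\bQ$-law
\[\cN(0,(1+\eta)\sigma^2A)=\cN(0,(1+\eta)s^2\Sigma_\theta).\]

\smallskip\noindent\emph{Step 4: the size of the source.}
By Step~1, the eigenvalues $\nu$ of $A^{-1/2}A_1A^{-1/2}$ lie in $[c,1]$. The matrix $A^{1/2}\Cov_\bQ(M\zeta)A^{1/2}$ has eigenvalues $\eta^2/(\nu^2(\nu+\eta))$, so $\Cov_\bQ(M\zeta)\preceq C\eta^2A^{-1}$. By \eqref{eq:kernel}, $\Phi(\tau_j,y)$ is a centered Gaussian variable with standard deviation at most $C\eta(\sqrt h+|y-x|)^{-3/2}$. For $m\ge2$, Minkowski's integral inequality gives
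\[
\big\|\,\|\Phi(\tau_j,\cdot)\|_q\big\|_{L^m(\bQ)}
\le C\sqrt m\,\eta\Big(\int_\bR(\sqrt h+|y|)^{-3q/2}\dif y\Big)^{1/q}
\le C\sqrt m\,\eta\,h^{-3/4+1/(2q)}.
\]
Take $m=\log n$, and let $\Phi^*=\max_j\|\Phi(\tau_j,\cdot)\|_q$. Since $(n+1)^{1/m}$ is bounded, $\|\Phi^*\|_{L^m(\bQ)}\le C\eta/\varrho_n$.

If $t$ lies in the component of $\cT$ that ends at $\tau_j$, then $\Phi(t,\cdot)=P_{\theta(\tau_j-t)}\Phi(\tau_j,\cdot)$, so $\|\Phi(t,\cdot)\|_q\le\Phi^*$. Jensen's inequality gives $\|f(t,\cdot)\|_q\le\sigma\bE_\bQ[\Phi^*\mid\sF_t]$. By continuity on each component of $\cT$, this holds for all $t$ simultaneously. Doob's inequality now yields
\[
\Big\|\sup_t\|f(t,\cdot)\|_q\Big\|_{L^m(\bQ)}\le C_0\,\eta/\varrho_n .
\]
Choose $\eta=c_0\varrho_n$ with $c_0=L/(2C_0)$. Then $\bQ(\sup_t\|f(t,\cdot)\|_q>L)\le2^{-m}\to0$. The truncated source
\[f_n(t,\cdot)=f(t,\cdot)\,\mathbf 1_{\{\|f(t,\cdot)\|_q\le L\}}\]
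belongs to $\cF(q,L)$. With the same noise $W$, it produces the same solution as $f$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:source}]
(a) Let $q'$ be the exponent conjugate to $q$. By \eqref{eq:gauss}, $\|\partial_r^jp_r(x,\cdot)\|_{q'}\le Cr^{-j-1/(2q)}$ for $j=0,1$. Hence, for $t,t+\ell\in I$ with $\ell>0$,
\[
|Y_f(t+\ell,x)-Y_f(t,x)|\le CL\int_0^\ell r^{-1/(2q)}\dif r+CL\int_0^\infty r^{-1/(2q)}\min(1,\ell/r)\dif r\le CL\,\ell^{1-1/(2q)} .
\]
So $Y_f(\cdot,x)\in\cH(\beta,CL)$ with $\beta=1-1/(2q)\in[1/2,3/4)$, and the upper bound follows from \eqref{eq:upper}.

For the lower bound, fix $s$ in the interior of $\bS$. Compare the model with scale $s$ and source $f_n$ to the model with scale $s\sqrt{1+c_0\varrho_n}$ and no source. By Proposition~\ref{prop:feedback} and Lemma~\ref{lem:cov}(c), their total variation distance tends to zero, and the two-point bound applies.

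(b) Condition on $f$. The numbers $y_i=h^{-1/4}\Delta_iY_f(\cdot,x)$ are then deterministic, and $|y_i|\le Cn^{-1/4}$ by the estimate in (a). Thus $\bE(s\xi_i+y_i)^4=3s^4+O(n^{-1/2})$. By \eqref{eq:var}, the average of the $(s\xi_i+y_i)^4$ has variance $O(1/n)$. This proves (b).

(c) Write $Y=Y_f(t,\cdot)$. By \eqref{eq:gauss} and Young's inequality,
\[\|\partial_x^kP_rg\|_{L^2(I)}\le Cr^{-k/2-1/4}\|g\|_q,\qquad k=1,2,\]
for bounded $r$. Hence $\|Y'\|_{L^2(I)}\le C$, and $\sum_i(\Delta_iY)^2\le Ch$. Splitting the integral that defines $Y$ at time $t-h$, we also get
\[
Y'=\psi_1+\psi_2,\qquad\|\psi_1\|_{L^2(I)}\le Ch^{1/4},\qquad\|\psi_2\|_{W^{1,2}(I)}\le Ch^{-1/4}.
\]
Let $U_n$ be the piecewise linear interpolation of $U$, so that $\|U_n'\|_{L^2(I)}=O_\bP(h^{-1/2})$. Using the Cauchy--Schwarz inequality for $\psi_1$ and integration by parts for $\psi_2$,
\[
\Big|\sum_i\Delta_iU\,\Delta_iY\Big|=h\Big|\int_IU_n'Y'\Big|
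\le Ch\Big(h^{1/4}\|U_n'\|_{L^2(I)}+h^{-1/4}\sup_I|U|\Big)=O_\bP(h^{3/4}).
\]
Since $S_{n,2}(Z)^2=(b-a)^{-1}\sum_i(\Delta_iU+\Delta_iY)^2$, this proves (c).
\end{proof}

\begin{remark}
For $q=2$, the estimate in (a) gives $\beta=3/4$, so Proposition~\ref{prop:power} restores the rate $n^{-1/2}$. The restriction $q<2$ is therefore needed. We have not determined the exact constant in Theorem~\ref{th:source}(a).
\end{remark}

\appendix
\section{Appendix}\label{app}

\subsection*{Proof of Theorem~\ref{th:general}}
After applying $\Sigma^{-1/2}$, we may assume that $X$ is standard Gaussian and that the norm is Euclidean.

(a) The function $\psi(x)=\dist(\eta x,K)$ is convex, nonnegative and $\eta$-Lipschitz, and it vanishes on $K/\eta$. Let $m=\bE\psi(X)$. If $m=0$, then $D(\eta)=0$ and there is nothing to prove. Otherwise put
\[T(z)=\inf\{v>0:\ \psi(z/v)\le m\}.\]
Since $\psi(0)=0$, the map $v\mapsto\psi(z/v)$ is nonincreasing. For $Z=sX+Y$ we have two convex combinations,
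\[
\frac Z{s+\eta}=\frac s{s+\eta}X+\frac\eta{s+\eta}\,\frac Y\eta,\qquad
X=\frac{s-\eta}s\,\frac Z{s-\eta}+\frac\eta s\Big(-\frac Y\eta\Big).
\]
As $\psi(\pm Y/\eta)=0$, they give
\[
\psi\Big(\frac Z{s+\eta}\Big)\le\frac s{s+\eta}\psi(X),\qquad
\psi\Big(\frac Z{s-\eta}\Big)\ge\frac s{s-\eta}\psi(X).
\]
Hence $|T(Z)-s|\le\eta$ whenever $|\psi(X)-m|<m\eta/s$. By Gaussian concentration for Lipschitz functions, this condition fails with probability at most $2e^{-m^2/(2s^2)}$. The Gaussian Poincar\'e inequality gives $\Var\psi(X)\le\eta^2$, that is, $m^2\ge D(\eta)^2-\eta^2$. Both inequalities can be found in \cite{BLM}. Since $\eta<s$ and $2\sqrt e<4$, (a) follows.

(b) Let $\phi(x)=\frac12\dist(x,K/\eta)^2$. This function is convex, and its gradient $w(x)=x-\Pi(\eta x)/\eta$ is $1$-Lipschitz. So $\nabla w$ is almost everywhere symmetric, with eigenvalues in $[0,1]$. The two vectors in the statement equal $s(X+\tau w(X))$ for $\tau=\pm\eta/s$.

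We compare each of them with $sX$, by the entropy computation familiar from transportation inequalities \cite{Tal}. As $|\tau|\le1/2$, the map $x\mapsto x+\tau w(x)$ is a bi-Lipschitz bijection of $\bR^d$. By the change of variables formula, the relative entropy of the law of $X+\tau w(X)$ with respect to that of $X$ is
\[
\mathrm{KL}=\bE\big[\tau\langle X,w(X)\rangle+\tau^2\phi(X)-\log\det(\mathrm{Id}+\tau\nabla w(X))\big].
\]
Gaussian integration by parts gives $\bE\langle X,w(X)\rangle=\bE\diver w(X)$. For each eigenvalue $\nu$ of $\nabla w$ we have $\tau\nu-\log(1+\tau\nu)\le\tau^2\nu^2\le\tau^2\nu$. Therefore
\begin{align*}
\mathrm{KL}&\le\tau^2\,\bE\big[\phi(X)+\langle X,\nabla\phi(X)\rangle\big]
\le\frac{\tau^2}\kappa\,\bE\big[\phi(X)+\kappa\langle X,\nabla\phi(X)\rangle\big]\\
&\le\frac{\tau^2}\kappa\,\bE\phi((1+\kappa)X)=\frac{D((1+\kappa)\eta)^2}{2\kappa s^2}.
\end{align*}
The second inequality uses $\phi\ge0$ and $\kappa\le1$, and the third uses convexity. Pinsker's inequality $\TV\le\sqrt{\mathrm{KL}/2}$ and the triangle inequality give (b). \qed

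\subsection*{Proof of Lemma~\ref{lem:cov} and of \eqref{eq:CM}}
(a) By the It\^o isometry,
\[
\bE\,u(t,x)u(t',x')=\frac{\sigma^2}{2\theta}\int_{\theta|t-t'|}^{\theta(t+t')}p_\tau(x,x')\dif\tau .
\]
Let $g_\tau(z)=(4\pi\tau)^{-1/2}e^{-z^2/(4\tau)}$. On $\bR$ we have $p_\tau(x,x')=g_\tau(x-x')$, and on $[0,\pi]$,
\[
p_\tau(x,x')=\sum_{k\in\mathbb Z}\big[g_\tau(x-x'+2\pi k)-g_\tau(x+x'+2\pi k)\big].
\]
Thus, for interior $x,x'$, the difference $p_\tau(x,x')-g_\tau(x-x')$ is smooth up to $\tau=0$, where all its derivatives vanish. Its contribution to the covariance is therefore smooth, also across $t=t'$.

The term $g_\tau$ contributes $\frac12s^2(\sqrt{t+t'}-\sqrt{|t-t'|})$ in scheme (A). In scheme (B), with $z=x-x'$, it contributes
\[
s^2\int_0^{2\theta t}g_\tau(z)\dif\tau=\frac{s^2}2\big((g_{2\theta t}*|\cdot|)(z)-|z|\big).
\]
In all cases, then,
\begin{equation}\label{eq:structure}
\bE X(r)X(r')=-\tfrac12|r-r'|^{2H}+\Gamma_\theta(r,r'),
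\end{equation}
where $\Gamma$ is smooth in $(\theta,r,r')\in(0,\infty)\times I^2$. Taking differences gives (a), because $h^{2-2H}=O(h)$ and $\rho$ is summable for $H\le1/2$.

(b) Let $k_i$ be the kernel for which $U(a_i)=\sigma\int k_i\dif W$, and let $V$ be as in \eqref{eq:CM}. By Duhamel's formula, $\mathbf V_i=\langle k_i,V_t-\theta V_{xx}\rangle_{L^2}$. Hence, for all $\alpha\in\bR^{n+1}$,
\begin{equation}\label{eq:dual}
|\alpha\cdot\mathbf V|\le\frac s\sigma\,(\alpha^\top\Sigma_\theta\alpha)^{1/2}\,\|V_t-\theta V_{xx}\|_{L^2}.
\end{equation}
Put $\ell=h^{2H}$. Around the sampling points place disjoint translates $V_i$ of one smooth bump, equal to one at its center and rescaled to time width $\ell^2$ and space width $\ell$. Then $\|(\partial_t-\theta\partial_{xx})V_i\|_{L^2}^2\le C\ell^{-4}\ell^3=C/\ell$. Taking $V=\sum_i\alpha_iV_i$ in \eqref{eq:dual} gives $\alpha^\top\Sigma_\theta\alpha\ge c\ell\sum_i\alpha_i^2$, which is (b). Taking the supremum over $\alpha$ in \eqref{eq:dual} gives \eqref{eq:CM}.

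(c) Extend a smooth function $g$ on $I$ to a function supported in a small fixed neighborhood of $I$, with comparable $W^{2,2}$ norm. Multiply it by a fixed bump in the other variable. By \eqref{eq:CM} and density, the operator
\[
J_n:W^{2,2}(I)\to\bR^{n+1},\qquad J_ng=\Sigma_\theta^{-1/2}(g(a_i))_{i=0}^n,
\]
is bounded uniformly in $n$. By \eqref{eq:structure}, the matrix $B=\Sigma_\theta^{-1/2}(\Sigma_{\theta'}-\Sigma_\theta)\Sigma_\theta^{-1/2}$ equals $(J_n\otimes J_n)(\Gamma_{\theta'}-\Gamma_\theta)$. Its Hilbert--Schmidt norm therefore satisfies
\[
\|B\|_{HS}\le\|J_n\|^2\,\|\Gamma_{\theta'}-\Gamma_\theta\|_{W^{2,2}\otimes W^{2,2}}\le C\|\Gamma_{\theta'}-\Gamma_\theta\|_{C^4(I^2)}\le C|\theta-\theta'| .
\]
If $\|B\|_{HS}>1/2$, then (c) is trivial. Otherwise the relative entropy of $\cN(0,\Sigma_{\theta'})$ with respect to $\cN(0,\Sigma_\theta)$ is $\frac12(\operatorname{tr}B-\log\det(\mathrm{Id}+B))\le\frac12\|B\|_{HS}^2$, and Pinsker's inequality gives (c). \qed

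\end{document}
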